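# TEAM PROBLEMS WITH DISCRETE ACTION SPACES: A RADNER THEOREM FOR MULTIMODULAR COSTS WITH PRIVATE SHOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static team problems with integer actions. The joint cost is multimodular, with second differences at most $L$ in each action. Each player also has a private cost, with second differences at least $\mu>0$, which is perturbed by privately observed independent Gumbel shocks of scale $T$. Under an integrability condition we prove that for $T\ge L+L^2/(2\mu)$ there is exactly one person-by-person optimal strategy, and that it is optimal. The number of players, their other observations, and the lengths of their action intervals are arbitrary. The theorem fails for small $T$, and it fails if multimodularity is replaced by ordinary convexity.

**Key words.** team theory, multimodularity, person-by-person optimality, logit choice

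**AMS subject classifications.** 93A14, 93E20

## 1. Introduction.

The basic optimality condition of team theory was found by Radner [18] in 1962. If the actions are real numbers and the cost is convex and differentiable, then, subject to a finiteness condition, every person-by-person optimal (pbpo) strategy is optimal. The finiteness condition was later weakened by Krainak, Speyer, and Marcus [11]. Radner's theorem holds for any number of players and any information structure. It reduces a joint optimization over functions to conditions that each player can check alone.

In load balancing and similar applications the actions are numbers of jobs, and the theorem does not apply. General discrete team problems are NP-hard (Papadimitriou and Tsitsiklis [17]). De Waal and van Schuppen [7] proposed Hajek's multimodularity [9] as the discrete replacement for convexity. They studied a team with two players and three states, in which pbpo strategies need not be optimal, and they left the case of more players open. Bauso and Pesenti [3] gave sufficient conditions for person-by-person optimization to succeed with binary decisions.

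The aim of this paper is to show that multimodularity does yield Radner's conclusion, for any number of players and any information structure, once each player has a fixed amount of private uncertainty in his own cost. We model this uncertainty by the shocks of discrete choice theory (McFadden [13]). With $L$, $\mu$, and $T$ as in the abstract, our condition is

$$1-e^{-(L+\mu)/T}>L/T. \tag{1.1}$$

It holds whenever $T\ge L+L^2/(2\mu)$. It does not limit the combined influence of the other players on a given player, which may grow in proportion to their number. The results are as follows:

- under (1.1) and an integrability condition, an optimal strategy exists and is the only pbpo strategy (Theorem 3.8);
- with finitely many actions and observations, the loss of a strategy is bounded by a sum of one-player residuals, and person-by-person iteration converges geometrically at a rate that does not depend on the information structure (Corollary 3.9);
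- with finitely many actions and observations, the first result also holds for scalar shocks with a log-Lipschitz density, if $\mu$ in (1.1) is reduced by a bound on the third differences of the joint cost (Theorem 3.10);
- for $\mu\ge L$ the required Gumbel noise level is best possible within a factor 6, at a small positive noise level the problem is NP-hard for three players, and for merely convex costs no noise level independent of the number of players is sufficient (section 4).

The closest earlier result is that of Cominetti, Melo, and Sorin [6]. In their traffic game each player sends one unit over one of several parallel routes. They show that the entropy-perturbed potential is strongly concave when the noise exceeds the largest increment of a travel time. Our estimate (3.5) extends their Hessian computation. With unbounded integer actions, however, the corresponding cost functional can be nonconvex at every noise level, so a different argument is needed. General conditions for the uniqueness and stability of logit fixed points are given by Wang [19] and by Caprio, Corenflos, and Power [4]. These bound a norm or an eigenvalue of an interaction matrix, and for the cost $(a_1+\dots+a_N)^2$ that quantity grows with the number of players or of actions. For real actions and no observations, the analogues of our uniqueness and convergence results are due to Lacker, Mukherjee, and Yeung [12] and Arnese and Lacker [1]. They use displacement interpolation, which does not preserve the integers.

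We follow the method of Bakry and Émery [2], and differentiate a dissipation functional along a descent flow. The method was developed for birth and death chains by Caputo, Dai Pra, and Posta [5]; for nonlinear chains see Erbar, Fathi, and Schlichting [8]. We use a flow chosen so that its interaction terms are exactly those controlled by multimodularity. It is built from a hyperbolic cosine, a function that occurs in other gradient structures for Markov chains [14].

The paper is organized as follows. Section 2 describes the team problem. Section 3 contains the optimality conditions, and section 4 examines the assumptions. Two auxiliary results are proved in the appendix.

## 2. Team problems.

Let $(\Omega,\mathcal F,\mathcal P)$ be a probability space. There are $N\ge2$ players. Player $i$ has an observation $y_i=h_i(\omega)$, with values in an arbitrary measurable space, and he chooses an action $a_i\in A_i$. Here $A_i$ is a finite or infinite interval of $\mathbf Z$ that contains $0$. We put $A=A_1\times\dots\times A_N$.

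There is a *joint cost* $C(a,\omega)$, and there are *private costs* $\varphi_i(k,y_i)$. They are real-valued, measurable, and defined for all $a\in\mathbf Z^N$ and $k\in\mathbf Z$. Player $i$ also observes *shocks* $\varepsilon_i=(\varepsilon_i(k))_{k\in A_i}$. All shocks are independent of each other and of $\omega$, and they have the standard Gumbel distribution, centered to have mean zero. The cost of the team is

$$C(a,\omega)+\sum_{i=1}^N\big(\varphi_i(a_i,y_i)-T\varepsilon_i(a_i)\big),\tag{2.1}$$

where $T>0$. In load balancing, $a_i$ is the number of jobs that scheduler $i$ delegates, $C$ measures congestion, and the other terms are local costs.

**ASSUMPTION 2.1.** *Every $C(a,\cdot)$ and every $\varphi_i(k,y_i)$ is integrable. There are an integrable $G\ge0$ and a constant $c>0$ such that, for $a\in A$ and $k\in A_i$,*

$$-G(\omega)\le C(a,\omega)\le G(\omega)+c|a|^2,\qquad \varphi_i(k,y_i)\ge k^2/c-G(\omega).$$

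This assumption is in force throughout. If $A$ is finite, the inequalities follow from integrability.

A *strategy* $\gamma$ consists of measurable rules $a_i=\gamma_i(y_i,\varepsilon_i)$ with $Ea_i^2<\infty$. The shock terms are then integrable, since $|\varepsilon_i(a_i)|\le a_i^2+\sup_k(|\varepsilon_i(k)|-k^2)$. Hence the expectation $J(\gamma)\in(-\infty,\infty]$ of (2.1) is well defined. We identify strategies that agree almost surely.

**DEFINITION 2.2.** *A strategy is* optimal *if it minimizes $J$. It is* pbpo *if its cost is finite and cannot be lowered by changing the rule of one player.*

A *profile* $p=(p_1,\dots,p_N)$ consists of $y_i$-measurable probability vectors $p_i$ on $A_i$ with $E\sum_kk^2p_i(k)<\infty$. The profile of a strategy is $p_i(k)=\mathcal P(a_i=k\mid y_i)$. Given $\omega$, the actions are independent with laws $p_i$, and we denote the corresponding expectation by $E_p$. Define

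$$F(p)=E_p\Big[C(a,\omega)+\sum_i\big(\varphi_i(a_i,y_i)+T\log p_i(a_i)\big)\Big],$$

$$V_i(k)=\varphi_i(k,y_i)+E_p\big[C(k,a_{-i},\omega)\mid y_i\big].$$

Here $(k,a_{-i})$ is the vector $a$ with $a_i$ replaced by $k$.

We recall a standard property of Gumbel variables (cf. [13]). If $0<\sum_ke^{x(k)}<\infty$, then $x(k)+\varepsilon_i(k)$ almost surely has a unique maximizer. Its law is proportional to $e^{x(k)}$, and the maximum has mean $\log\sum_ke^{x(k)}$. In particular the *logit rule* of $p$,

$$a_i=\arg\max_k\big(\log p_i(k)+\varepsilon_i(k)\big),$$

has profile $p$.

**LEMMA 2.3.**

1. *If $\gamma$ has profile $p$, then $J(\gamma)\ge F(p)$. When $F(p)<\infty$, equality holds if and only if $\gamma$ is the logit rule of $p$.*
2. *A strategy is pbpo if and only if it is the logit rule of a profile with $F(p)<\infty$ and $p_i\propto e^{-V_i/T}$ almost surely for all $i$.*

*Proof.* We have $E[\log p_i(a_i)+\varepsilon_i(a_i)]\le E\max_k(\log p_i(k)+\varepsilon_i(k))=0$, with equality only for the logit rule. This proves 1.

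The part of $J$ that depends on $\gamma_i$ is $E[V_i(a_i)-T\varepsilon_i(a_i)]$. If some action $k$ gives a smaller integrand on an event of positive probability, player $i$ gains by switching to $k$ on that event. So a strategy of finite cost is pbpo exactly when each $a_i$ almost surely minimizes $V_i(k)-T\varepsilon_i(k)$. This proves 2. □

We let $\tau$ denote the total variation distance, which takes values in $[0,1]$, and we put

$$d(p,q)^2=\sum_iE\,\tau(p_i,q_i)^2 .$$

## 3. Solution of a class of team problems.

Let $e_1,\dots,e_N$ be the unit vectors, put $e_0=e_{N+1}=0$, and let $b_r=e_r-e_{r+1}$ for $r=0,\dots,N$. We write $\Delta_if(z)=f(z+e_i)-f(z)$, and $\Delta$ for the forward difference in one variable.

**DEFINITION 3.1.** *A function $f$ on $\mathbf Z^N$ is* multimodular *if, for all $z$ and all $r\ne s$,*

$$f(z+b_r)+f(z+b_s)\ge f(z)+f(z+b_r+b_s).$$

**LEMMA 3.2.** *If $f$ is multimodular, then the matrix $(\Delta_i\Delta_lf(z))_{i,l}$ is positive semidefinite at every $z$.*

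*Proof.* See Appendix A. □

**ASSUMPTION 3.3.** *There are constants $L,\mu>0$ such that, for every $\omega$,*

1. *$C(\cdot,\omega)$ is multimodular or, more generally, satisfies the conclusion of Lemma 3.2;*
2. *$\Delta_i^2C(a,\omega)\le L$ for all $i$ and $a$;*
3. *$\Delta^2\varphi_i(k,y_i)\ge\mu$ for all $i$ and $k$.*

The wider class in item 1 is closed under addition. It contains all convex quadratic functions and all congestion costs $f(\sum_{i\in S}a_i)$ with $f$ convex. Items 1 and 2 imply

$$0\le\Delta_i^2C\le L,\qquad|\Delta_i\Delta_lC|\le L.\tag{3.1}$$

For $0<x<1$ we have $-\log(1-x)-x<x^2/(2(1-x))$. Taking $x=L/T$ shows that $T\ge L+L^2/(2\mu)$ implies (1.1). If all $A_i=\{0,1\}$, the private costs can be extended to $\mathbf Z$ with arbitrarily large $\mu$, so $T>L$ is enough.

Up to and including Corollary 3.9 we suppose that Assumption 3.3 and (1.1) hold. In the lemmas and proofs of this section we take $T=1$. This amounts to dividing all costs, as well as $L$ and $\mu$, by $T$. By (1.1) we can fix $\rho>1$ such that

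$$\kappa:=\frac{1-e^{-\rho(L+\mu)}}{\rho}-L>0 .$$

We put

$$\beta=\frac{\rho}{\rho-1},\qquad\Theta(x)=\frac{\cosh\beta x-1}{\beta^2},\qquad\theta(x)=\Theta'(x)=\frac{\sinh\beta x}{\beta},$$

and we note that

$$2\Theta(x)\le x\theta(x)\le\theta(x)^2 .\tag{3.2}$$

The constants $\kappa,\beta$ and $c_1,c_2,c_3$ below depend only on the ratios $L/T$ and $\mu/T$.

**LEMMA 3.4.** *For all real $x,z$, all $u\in[0,L]$, and all $v\ge u+\mu$,*

$$(1-u)\theta(x)^2-2\theta(x)\theta(z)+e^{v+z-x}\theta(z)^2-\theta(x)\big(\Theta(z)-\Theta(x)\big)\ge\kappa\,\theta(x)^2 .$$

*Proof.* See Appendix A. □

We first consider *finite problems*, in which every $A_i$ is finite and every $y_i$ takes finitely many values. A *site* is a pair $s=(i,y)$ with weight $w_s=\mathcal P(y_i=y)>0$. A profile assigns a probability vector $p_s$ to each site, and $V_s$ is the value of $V_i$ at that site. Let $A_i^-$ be $A_i$ without its largest element. For a strictly positive profile and $k\in A_i^-$, define

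$$\psi_s(k)=\log\frac{p_s(k)}{p_s(k+1)}-\Delta V_s(k),\tag{3.3}$$

$$u_s(k)=E_p[\Delta_i^2C(k,a_{-i},\omega)\mid y_i=y],\qquad v_s(k)=\Delta^2V_s(k).$$

We set $\psi_s=0$ outside $A_i^-$. The *residual* $\psi$ vanishes exactly at the profiles of pbpo strategies. At every profile we have $0\le u\le L$ and $v\ge u+\mu$. We write $g^+(k)=g(k+1)$ and

$$\langle g\rangle=\sum_sw_s\sum_{k\in A_i^-}p_s(k)g_s(k),\qquad I(p)=\langle\Theta(\psi)\rangle .$$

Every variation $\delta$ of a strictly positive profile, with $\sum_k\delta_s(k)=0$, has a unique representation

$$\delta_s(k)=j_s(k-1)-j_s(k),\qquad j_s(k)=p_s(k)\xi_s(k),\tag{3.4}$$

in which $j_s$ and $\xi_s$ vanish outside $A_i^-$. Thus $j_s(k)$ is the probability moved from $k$ to $k+1$.

**LEMMA 3.5.** *In a finite problem, at any strictly positive profile, $F'(p)\delta=-\langle\psi\xi\rangle$ and*

$$F''(p)[\delta,\delta]\ge\big\langle(1-u)\xi^2-2\xi\xi^++e^{v+\psi^+-\psi}(\xi^+)^2\big\rangle .$$

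*Proof.* Summation by parts gives $\sum_k\delta_s(k)g(k)=\sum_kj_s(k)\Delta g(k)$. Since $\partial F/\partial p_s(k)=w_s(V_s(k)+\log p_s(k))$ up to a term that does not depend on $k$, the first formula follows.

For fixed $\omega$, the expected joint cost is affine in each $p_i$. We sum by parts in two coordinates and then use positive semidefiniteness at the random point $a$. The second derivative of $E_pC$ is

$$E_p\sum_{i\ne l}\Delta_i\Delta_lC(a,\omega)\,\xi_i(a_i)\xi_l(a_l)\ \ge\ -E_p\sum_i\Delta_i^2C(a,\omega)\,\xi_i(a_i)^2=-\langle u\xi^2\rangle,\tag{3.5}$$

where $\xi_i$ stands for $\xi_{(i,y_i)}$. The expected private costs are linear in $p$. The logarithmic term contributes, at each site, $w_s$ times

$$\sum_k\frac{\delta(k)^2}{p(k)}=\sum_{k\in A_i^-}\Big[p(k)\xi(k)^2-2p(k)\xi(k)\xi(k+1)+\frac{p(k)^2}{p(k+1)}\xi(k)^2\Big].$$

In the last of the three sums we discard the term with the smallest $k$ and shift the index by one. When $k,k+1\in A_i^-$, (3.3) gives

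$$\frac{p(k+1)^2}{p(k+2)}=p(k)\,e^{v(k)+\psi(k+1)-\psi(k)}.$$

For the largest $k\in A_i^-$ we have $\xi(k+1)=0$. The inequality follows. □

**LEMMA 3.6.** *In a finite problem, $F$ has exactly one strictly positive critical point $p^*$, and $p^*$ minimizes $F$. With $c_1=2\beta+16/\kappa$,*

$$F(p)-F(p^*)\le I(p)/\kappa\quad\text{for all strictly positive }p,\tag{3.6}$$

$$d(p,p^*)^2\le c_1\big(F(p)-F(p^*)\big)\quad\text{for all }p.\tag{3.7}$$

*Proof.* The proof has four steps.

*Step 1: a descent flow.* On the strictly positive profiles consider the differential equation $\dot p=\delta$, where $\delta$ is given by (3.4) with $\xi=\theta(\psi)$. By Lemma 3.5,

$$\dot F=-D,\qquad D:=\langle\psi\,\theta(\psi)\rangle .$$

Differentiating $F'(p)\delta=-\sum_sw_s\sum_kj_s(k)\psi_s(k)$ with $j$ held fixed shows that $\langle\theta(\psi)\dot\psi\rangle=-F''(p)[\dot p,\dot p]$. We sum by parts in the other term of $\dot I$ and obtain

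$$\dot I=\big\langle\theta(\psi)\big(\Theta(\psi^+)-\Theta(\psi)\big)\big\rangle-F''(p)[\dot p,\dot p].$$

Now apply Lemma 3.5, and then Lemma 3.4 with $x=\psi$ and $z=\psi^+$. With (3.2) this gives

$$\dot I\le-\kappa\langle\theta(\psi)^2\rangle\le-\kappa D\le-2\kappa I.\tag{3.8}$$

*Step 2: convergence.* Suppose that $p$ approaches a profile that is not strictly positive. Then for some $s$ and some $k\in A_i^-$, exactly one of $p_s(k)$ and $p_s(k+1)$ tends to zero. Since $\Delta V_s$ is bounded, $p_s(k)e^{\beta|\psi_s(k)|}$ is at least a positive constant times

$$\max\big\{p_s(k)^{1+\beta}p_s(k+1)^{-\beta},\ p_s(k)^{1-\beta}p_s(k+1)^{\beta}\big\}.$$

This tends to infinity because $\beta>1$. Hence the sublevel sets of $I$ are compact sets of strictly positive profiles. They are invariant by (3.8), so the flow exists for all $t\ge0$.

On each sublevel set $|\dot p|$ is at most a constant times $\sqrt I$, and $I(t)\le e^{-2\kappa t}I(0)$. Therefore the trajectory from $p$ converges to a critical point $\Pi(p)$, locally uniformly in $p$. In particular $\Pi$ is continuous.

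*Step 3: uniqueness.* The map $\Pi$ sends a convex set onto the set of critical points, which is therefore connected. At a critical point $\psi=0$. Completing the square in Lemma 3.5 gives, for $\delta\neq0$,

$$F''(p)[\delta,\delta]\ge\langle(1-e^{-v}-u)\xi^2\rangle>0,$$

because $1-e^{-u-\mu}-u$ decreases in $u$ and is positive at $u=L$. So the critical points are isolated, and there is only one, $p^*$. For strictly positive $p$, (3.8) now gives

$$0\le F(p)-F(p^*)=\int_0^\infty D\,dt\le I(p)/\kappa .$$

By continuity $p^*$ minimizes $F$ over all profiles.

*Step 4: the distance to $p^*$.* We estimate the length of the trajectory, as in Otto and Villani [16]. Put $\mathcal E=F-F(p^*)$. Since $-\dot{\mathcal E}=D\ge I\ge\kappa\mathcal E$, we have $\int_0^\infty\sqrt D\,dt\le2\sqrt{\mathcal E(0)/\kappa}$. Separating the cases $\beta|x|\ge1$ and $\beta|x|<1$ shows that

$$|\theta(x)|\le\beta x\theta(x)+\sqrt{2x\theta(x)} .$$

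Write $D=\sum_sw_sD_s$. In total variation the speed of $p_s$ is at most $\sum_k|j_s(k)|\le\beta D_s+\sqrt{2D_s}$. Since also $\tau\le1$,

$$\tau(p_s(0),p_s^*)\le\Big(\beta\int_0^\infty D_s\,dt\Big)^{1/2}+\int_0^\infty\sqrt{2D_s}\,dt .$$

Minkowski's inequality gives $d(p(0),p^*)\le(\sqrt\beta+\sqrt{8/\kappa})\sqrt{\mathcal E(0)}$. This implies (3.7) for strictly positive profiles, and by continuity for all profiles. □

To pass to general problems we need a version of (3.6) that involves only the mean square of the residual. Let $m(\pi)$ denote the mean of a probability vector $\pi$. If $\pi\propto e^{-W}$ on an interval, with $\Delta^2W\ge\mu$, and $k^*$ is a mode of $\pi$, then summing second differences gives

$$\pi(k^*+n)\le e^{-\mu|n|(|n|-1)/2}.\tag{3.9}$$

**LEMMA 3.7.** *In a finite problem, let $p_s\propto e^{-W_s}$ with $\Delta^2W_s\ge\mu$. Suppose that on $A_i^-$ the residual $\psi_s$ is $L$-Lipschitz and satisfies $|\psi_s|\le r_s$. Put $R^2=\sum_sw_sr_s^2$. Then, for every profile $q$,*

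$$F(p)\le F(q)+c_2R^2+R\Big(\sum_sw_s\big(m(p_s)-m(q_s)\big)^2\Big)^{1/2}.$$

*Proof.* Let $k_s^*$ be a mode of $p_s$. Let $\lambda_s$ be the value of $\psi_s$ at the point of $A_i^-$ nearest to $k_s^*$, or $0$ if $A_i^-$ is empty. Add $\lambda_sk$ to the private cost at site $s$. This preserves Assumption 3.3, adds $\sum_sw_s\lambda_sm(p_s)$ to $F(p)$, and changes the residual on $A_i^-$ into $\psi_s-\lambda_s$. We have

$$|\psi_s(k)-\lambda_s|\le\min\{2r_s,\ L(|k-k_s^*|+1)\}.$$

Since $\Theta(x)\le\frac12x^2\cosh\beta x$, (3.9) shows that $I(p)/\kappa\le c_2R^2$ in the new problem, where

$$c_2=\frac2\kappa\sum_{n\in\mathbf Z}e^{-\mu|n|(|n|-1)/2}\cosh\big(\beta L(|n|+1)\big).$$

Apply (3.6) in the new problem, and bound $\sum_sw_s\lambda_s(m(q_s)-m(p_s))$ by the Cauchy–Schwarz inequality. □

We now come to the main result, in which the observations and the action intervals are arbitrary.

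**THEOREM 3.8.** *Let Assumptions 2.1 and 3.3 and condition (1.1) hold. Then there is exactly one optimal strategy $\gamma^*$, and it is the only pbpo strategy. If $p^*$ is its profile, then every strategy $\gamma$, with profile $p$, satisfies*

$$J(\gamma)-J(\gamma^*)\ge\frac T{c_1}\,d(p,p^*)^2 .$$

*Proof.* Call a profile *simple* if each $p_i$ takes finitely many values, all of finite support. Given finite fields $\mathcal G_i\subset\sigma(y_i)$ and an integer $n\geq 1$, we obtain a finite *restricted problem*: player $i$ observes $\mathcal G_i$, acts in $A_i\cap[-n,n]$, and has private cost $E[\varphi_i\mid\mathcal G_i]$. It satisfies Assumption 3.3, and its functional is the restriction of $F$. Any two simple profiles belong to a common restricted problem.

*Step 1: semicontinuity.* Up to an additive constant, $F(p)$ is the sum of $E_p[C+G]$ and, for each $i$, the terms

$$E_p\Big[\varphi_i-\frac{a_i^2}c+G\Big],\qquad E_p\frac{a_i^2}{2c},\qquad E\sum_k\Big[p_i(k)\log p_i(k)+\frac{k^2}{2c}p_i(k)+e^{-1-k^2/(2c)}\Big].$$

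All integrands and summands are nonnegative, so $F^*:=\inf F>-\infty$. The constant action $0$ shows that $F^*<\infty$. Suppose that $p_i^n\to p_i$ in total variation almost surely, for each $i$. Fatou's lemma shows that $p$ has finite second moments if $\liminf F(p^n)<\infty$, and that

$$F(p)\le\liminf F(p^n).\tag{3.10}$$

*Step 2: approximation.* Let $F(p)<\infty$. In the logit rule of $p$, replace $a_i$ by $0$ whenever $|a_i|>n$. By dominated convergence the costs of these strategies tend to $F(p)$, and their profiles tend to $p$ in the distance $d$. By Lemma 2.3 the costs bound the corresponding values of $F$ from above.

Next, a profile $q$ supported on a fixed finite set is the bounded almost sure limit of its conditional expectations on finite fields increasing to $\sigma(q_i)$. Along this sequence $F$ converges, again by dominated convergence. Hence there are simple $q^n$ with $d(q^n,p)\to0$ and $\limsup F(q^n)\le F(p)$.

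*Step 3: existence and uniqueness.* Let $q,q'$ be simple. We apply (3.7) in a common restricted problem, whose minimal value is at least $F^*$. This gives

$$d(q,q')\le\sqrt{c_1(F(q)-F^*)}+\sqrt{c_1(F(q')-F^*)} .$$

By Step 2 this inequality extends to all profiles. A minimizing sequence is therefore a Cauchy sequence for $d$, and a subsequence converges almost surely in total variation. Its limit $p^*$ has $F(p^*)=F^*$ by (3.10). Taking $q'=p^*$ gives $d(q,p^*)^2\le c_1(F(q)-F^*)$.

By Lemma 2.3 the logit rule $\gamma^*$ of $p^*$ is the unique optimal strategy, and the stated inequality holds. Being optimal, $\gamma^*$ is pbpo.

*Step 4: every pbpo strategy is optimal.* Let $p$ be the profile of a pbpo strategy, so that $p_i\propto e^{-V_i}$. By Step 2 and Lemma 2.3 it suffices to prove $F(p)\le F(q)$ for every simple $q$.

Choose increasing finite fields $\mathcal G_i^n\subset\sigma(y_i)$ such that $q_i$ is $\mathcal G_i^1$-measurable and all $V_i(k)$ are measurable for the field generated by their union. Put

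$$W_i^n(k)=E[V_i(k)\mid\mathcal G_i^n],\qquad p_i^n\propto e^{-W_i^n}\ \text{ on }A_i\cap[-n,n].$$

Then $\Delta^2W_i^n\ge\mu$, and $W_i^n(k)\to V_i(k)$ almost surely. Assumption 2.1 gives

$$W_i^n(k)-W_i^n(0)\ge k^2/c-Z_i^n,\qquad Z_i^n:=E[V_i(0)+2G\mid\mathcal G_i^n].\tag{3.11}$$

The martingale $Z_i^n$ is uniformly integrable and almost surely bounded in $n$. By dominated convergence in $k$, we get $p_i^n\to p_i$ in total variation almost surely.

Given $\omega$, draw independent pairs $(a_i,a_i^n)$ with marginals $p_i$ and $p_i^n$, such that $a_i\ne a_i^n$ has probability $\tau(p_i,p_i^n)$. Let $k_i^n$ be a mode of $p_i^n$. By (3.11), $(k_i^n)^2\le cZ_i^n$. By (3.9), the fourth moments of $a_i^n-k_i^n$ are bounded. Hence the variables $(a_i^n)^2$ are uniformly integrable, and $E|a-a^n|^2\to0$.

In the $n$th restricted problem the residual of $p^n$ is

$$\psi_i^n(k)=E\big[\Delta_iC(k,a_{-i},\omega)-\Delta_iC(k,a_{-i}^n,\omega)\mid\mathcal G_i^n\big].$$

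By (3.1) it is $L$-Lipschitz in $k$, and

$$|\psi_i^n(k)|\le L\,E\Big[\sum_l|a_l-a_l^n|\ \Big|\ \mathcal G_i^n\Big].$$

The right-hand side tends to zero in mean square, and the means $m(p_i^n)$ are bounded in mean square. For large $n$ the profile $q$ belongs to the restricted problem, so Lemma 3.7 gives $\limsup F(p^n)\le F(q)$. Now (3.10) yields $F(p)\le F(q)$. □

For finite problems we also obtain a test for near-optimality and a search procedure. In one *round* of the procedure, players $1,\dots,N$ in turn replace their rule by a best response.

**COROLLARY 3.9.** *Consider a finite problem that satisfies Assumption 3.3 and (1.1), and let every $A_i$ have diameter at most $K\geq1$.*

1. *The logit rule $\gamma$ of any strictly positive profile $p$ satisfies $J(\gamma)-J(\gamma^*)\le T\,I(p)/\kappa$, where $I$ is computed from the costs divided by $T$.*
2. *Every round multiplies $J(\gamma)-J(\gamma^*)$ by at most $1-1/(1+c_3N^2K^4)$.*

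*Proof.* Part 1 is (3.6). For part 2, let a round lead from the profile $p$ to $p'$, and put $\mathcal E=F(p)-F^*$ and $\mathcal E'=F(p')-F^*$. The update of player $i$ lowers $F$ by $E\sum_kp_i(k)\log(p_i(k)/p_i'(k))$. Pinsker's inequality therefore gives $\mathcal E-\mathcal E'\ge2d(p,p')^2$.

The residual of player $i$ at $p'$ is caused only by the updates that follow his own. By (3.1) it is $L$-Lipschitz and bounded in absolute value by $LK\sum_lE[\tau(p_l,p_l')\mid y_i]$. Hence Lemma 3.7 applies to $p'$ with $R\le LKN\,d(p,p')$. We take $q=p^*$ and use (3.7):

$$\mathcal E'\le c_2R^2+RK\sqrt{c_1\mathcal E'}\le c_2R^2+\tfrac12c_1K^2R^2+\tfrac12\mathcal E' .$$

So $\mathcal E'\le c_3N^2K^4(\mathcal E-\mathcal E')$ with $c_3=L^2(c_2+c_1/2)$. By Lemma 2.3, $J\ge F(p)$ before the round and $J=F(p')$ after it. □

Gumbel shocks do not preserve multimodularity of the total cost (2.1). Shocks to the marginal cost do preserve it, and they give a team with a multimodular cost in every state, as considered in [7]. The estimate (3.5) applies to them as well.

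**THEOREM 3.10.** *Consider a finite problem that satisfies Assumption 3.3. Replace $T\varepsilon_i(a_i)$ in (2.1) by $\eta_ia_i$, where player $i$ observes $\eta_i$. Let the $\eta_i$ be independent of each other and of $\omega$, with finite means and positive densities $f_i$ such that $\log f_i$ is $(1/T)$-Lipschitz. Suppose that $\Delta_i^3C\le L'$ for all $i$, where $L'\geq0$, and that*

$$1-e^{-(L+\mu-L')/T}>L/T.\tag{3.12}$$

*Then there is exactly one pbpo strategy, and it is optimal.*

By (3.1) one can always take $L'=L$. For quadratic costs one can take $L'=0$, and then (3.12) is (1.1).

*Proof.* A *threshold rule* at site $s$ is given by strictly increasing numbers $t_s(k)$, $k\in A_i^-$. It chooses $a_i>k$ exactly when $\eta_i>t_s(k)$. Such rules correspond one-to-one to strictly positive $p_s$, through

$$Q_s(k):=\sum_{l>k}p_s(l)=\mathcal P(\eta_i>t_s(k)).$$

Since $\Delta^2V_s\ge\mu$, the unique best response to any rules of the other players is the threshold rule with $t_s=\Delta V_s$. Up to a constant, the cost of a threshold strategy is

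$$\tilde F(p)=E_p\Big[C+\sum_i\varphi_i\Big]-\sum_sw_s\sum_{k\in A_i^-}E\big[\eta_i1_{\{\eta_i>t_s(k)\}}\big].$$

Its derivative with respect to $Q_s(k)$ is $w_s(\Delta V_s(k)-t_s(k))$. So the pbpo strategies are the critical points of $\tilde F$. Under (3.4) the variation of $Q_s(k)$ is $j_s(k)$, and (3.5) gives

$$\tilde F''(p)[\delta,\delta]\ge\sum_sw_s\sum_{k\in A_i^-}j_s(k)^2\Big(\frac1{f_i(t_s(k))}-\frac{u_s(k)}{p_s(k)}\Big).$$

Condition (3.12) implies $\mu>L'$. At a critical point,

$$t_s(k)-t_s(k-1)\ge\mu+u_s(k)-L',$$

where $t_s(k-1)=-\infty$ for the smallest action. We integrate the bound $f_i(t-x)\ge e^{-x}f_i(t)$, $x\geq0$, between these thresholds:

$$\frac{p_s(k)}{f_i(t_s(k))}\ge1-e^{-(\mu-L'+u_s(k))}>u_s(k).$$

The last inequality follows from (3.12), as in Step 3 of Lemma 3.6. Hence every critical point is isolated and is a strict local minimum.

Let $S$ be the map on profiles defined by one round of best responses. It is continuous, and its range is a compact set of strictly positive profiles. It lowers $\tilde F$ strictly, except at the critical points, which it fixes. Consequently every orbit has a limit point, and every limit point is critical. By Lyapunov's criterion each critical point is asymptotically stable.

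The domains of attraction thus form a partition of the connected set of profiles into open sets, so there is only one critical point. Rounds started from any strategy do not increase the cost and converge to this point. It is therefore optimal. □

## 4. The role of the assumptions.

We return to Gumbel shocks. The first example shows how much noise is needed.

**PROPOSITION 4.1.** *Let $L,\mu>0$ and*

$$0<T<\max\Big\{\frac L4,\ \frac L{2\pi^2}\log\frac L\mu\Big\}.$$

*Then some two-player problem satisfies Assumptions 2.1 and 3.3 and has a pbpo strategy that is not optimal.*

*Proof.* Take constant observations, $A_i=\mathbf Z$, $C(a)=\frac L2(a_1+a_2-1)^2$, and $\varphi_i(k)=\frac\mu2k(k-1)$. Put $\lambda=(L+\mu)/T$. Let $\bar p(k)\propto e^{-\lambda(k-1/2)^2/2}$, which has mean $\frac12$ and a variance $\sigma^2\ge\frac14$. Up to a constant,

$$F(p)=L\big(m(p_1)-\tfrac12\big)\big(m(p_2)-\tfrac12\big)+T\sum_{i,k}p_i(k)\log\frac{p_i(k)}{\bar p(k)} .$$

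So the logit rule of $(\bar p,\bar p)$ is pbpo. Taking $p_1\propto e^{tk}\bar p$ and $p_2\propto e^{-tk}\bar p$ changes $F$ by $(T-L\sigma^2)\sigma^2t^2+o(t^2)$. It remains to show that $L\sigma^2>T$, which is clear if $T<L/4$.

Otherwise put $z=e^{-2\pi^2/\lambda}$. The hypothesis gives $\mu/L<z<1$ and $\lambda\le8$. By Poisson summation and Jacobi's triple product, $\sum_k\bar p(k)e^{t(k-1/2)}$ is a constant multiple of

$$e^{t^2/(2\lambda)}\prod_{n\ge1}\big(1-2z^{2n-1}\cos(2\pi t/\lambda)+z^{4n-2}\big).$$

The second logarithmic derivative at $t=0$ gives

$$\sigma^2\ge\frac1\lambda\Big(1+\frac{8\pi^2z}\lambda\Big)>\frac1\lambda\Big(1+\frac\mu L\Big)=\frac TL .\qquad\square$$

For $\mu\ge L$, Theorem 3.8 applies when $T\ge3L/2$, and its conclusion can fail when $T<L/4$. The next example shows that ordinary convexity cannot replace item 1 of Assumption 3.3.

**PROPOSITION 4.2.** *Let $\mu>0$, $T\ge1/4$, and $N>64T^2$. There is a problem with $A_i=\{0,1\}$ that has a nonoptimal pbpo strategy, although $C$ is the restriction of a convex function on $\mathbf R^N$ and items 2 and 3 of Assumption 3.3 hold with $L=2$.*

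*Proof.* Take constant observations, $\varphi_i(k)=\frac\mu2k(k-1)$, and

$$C(a)=\sum_ia_i(a_i-1)-\Big|\sum_ia_i-\frac N2\Big| .$$

Then $\Delta_i^2C\le2$. For integer vectors $a$ and $z$ we have $|a-z|^2\ge\sum_i|a_i-z_i|$, and hence

$$C(a)\ge C(z)+\sum_i(2z_i-1)(a_i-z_i).$$

The supremum of these affine functions is a convex extension of $C$.

By symmetry the logit rule of the uniform profile is pbpo. Its cost is at least $-NT\log2-\sqrt N/2$. The profile with $p_i(1)=\frac12+x$ has $F\le-NT\log2-Nx+4NTx^2$. For $x=1/(8T)$ this bound equals $-NT\log2-N/(16T)$, which is smaller. □

At a low noise level, no other efficient method can take the place of person-by-person optimization unless P = NP.

**PROPOSITION 4.3.** *Fix $0\le T\le10^{-3}$. For finite problems with three players, $A_i=\{0,1\}$, and the multimodular joint cost $(a_1+a_2+a_3-1)^2$, it is NP-hard to compute the minimal expected cost to within $10^{-3}$.*

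*Proof.* Håstad [10] proved that it is NP-hard to approximate the size of a maximum cut within any factor smaller than $17/16$. Consider a multigraph with $M$ edges, and let $\nu$ be the least number of uncut edges. A maximum cut has at least $M/2$ edges, so it is NP-hard to compute $\nu$ to within $M/100$.

Replace every edge by a path of three edges. This does not change $\nu$. Assign the old vertices to player 1, and the two new vertices of each path to players 2 and 3. Let $\omega$ be a uniformly chosen edge of the new graph. The two players who own its endpoints observe their own endpoint and have no private cost. The remaining player observes a symbol $*$ and has private cost $a_i$.

For $T=0$ it is optimal to choose $0$ on observing $*$, since switching from $1$ to $0$ raises the joint cost by at most $1$. The cost is then the indicator that $\omega$ is uncut, so the minimal expected cost is $\nu/(3M)$. By Lemma 2.3 the shocks change this value by at most $3T\log2$. Finally, $3M(3T\log2+10^{-3})<M/100$. □

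For the same problems and any fixed $T>2$, Corollary 3.9 reduces the excess cost by a factor $\epsilon$ in $O(\log(1/\epsilon))$ rounds.

## 5. Conclusions.

We have shown that Radner's theorem holds for integer actions when the joint cost is multimodular with bounded second differences, the private costs are strongly convex, and the private Gumbel shocks satisfy (1.1). As in the continuous theory, the number of players and the information structure play no part in the condition. This supports the proposal of de Waal and van Schuppen, since by Proposition 4.2 ordinary convexity does not give such a theorem. The shocks are an addition to their model, and Propositions 4.1 and 4.3 show that they cannot simply be omitted.

Two questions remain. When $\mu$ is much smaller than $L$, we have located the required noise level only between the orders $L\log(L/\mu)$ and $L^2/\mu$. For scalar shocks we have treated only finite problems, and we do not know whether the bound on third differences is needed.

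## Appendix A. Two auxiliary results.

The first proof uses the partial sums by which Murota [15] relates multimodularity to L-convexity.

*Proof of Lemma 3.2.* Fix $z$. For $r,s\in\{0,\dots,N\}$ put

$$M_{rs}=f(z+e_r+e_s)-f(z+e_{r+1}+e_s)-f(z+e_r+e_{s+1})+f(z+e_{r+1}+e_{s+1}).$$

The matrix $M$ is symmetric. Definition 3.1 at the point $z+e_{r+1}+e_{s+1}$ gives $M_{rs}\le0$ for $r\ne s$. Since $e_0=e_{N+1}=0$, telescoping shows that the rows of $M$ sum to zero and that

$$\Delta_i\Delta_lf(z)=\sum_{r\ge i}\sum_{s\ge l}M_{rs}.$$

For $x\in\mathbf R^N$ put $X_0=0$ and $X_r=x_1+\dots+x_r$. Then

$$\sum_{i,l}\Delta_i\Delta_lf(z)\,x_ix_l=\sum_{r,s}M_{rs}X_rX_s=-\sum_{r<s}M_{rs}(X_r-X_s)^2\ge0.\qquad\square$$

*Proof of Lemma 3.4.* The case $x=0$ is clear, so fix $x\ne0$. For $v\ge0$ put

$$B(v,z)=\theta(x)^2-2\theta(x)\theta(z)+e^{v+z-x}\theta(z)^2-\theta(x)\big(\Theta(z)-\Theta(x)\big).$$

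Since $\theta'>\beta|\theta|$ and $\beta>1$, the function $g(z)=e^z\theta(z)$ has a positive derivative and maps $\mathbf R$ onto $\mathbf R$, with $g(0)=0$. Differentiation gives

$$\frac{\partial B}{\partial z}=\big(\theta(z)+2\theta'(z)\big)\,e^{-x}\big(e^vg(z)-g(x)\big).$$

The first factor is positive. So $B(v,\cdot)$ attains its minimum at the point $z(v)$ defined by

$$e^vg(z(v))=g(x).\tag{A.1}$$

This point has the same sign as $x$. Put $B_*(v)=B(v,z(v))$. Then $z(0)=x$ and $B_*(0)=0$, and by (A.1)

$$B_*'(v)=e^{v+z(v)-x}\theta(z(v))^2=\theta(x)\theta(z(v)).$$

Logarithmic differentiation of (A.1) gives

$$\frac d{dv}\log|\theta(z(v))|=-\frac{\theta'(z(v))}{\theta(z(v))+\theta'(z(v))}\ge-\frac\beta{\beta-1}=-\rho .$$

Hence $B_*'(v)\ge e^{-\rho v}\theta(x)^2$, and integration yields

$$B(v,z)\ge\frac{1-e^{-\rho v}}\rho\,\theta(x)^2 .$$

The function $(1-e^{-\rho(u+\mu)})/\rho-u$ decreases on $[0,L]$ and equals $\kappa$ at $u=L$. For $v\ge u+\mu$ we conclude that $B(v,z)-u\theta(x)^2\ge\kappa\theta(x)^2$. □

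## REFERENCES

[1] M. ARNESE AND D. LACKER, *Convergence of coordinate ascent variational inference for log-concave measures via optimal transport*, arXiv:2404.08792, 2024.

[2] D. BAKRY AND M. ÉMERY, *Diffusions hypercontractives*, in Séminaire de Probabilités XIX, Lecture Notes in Math. 1123, Springer, Berlin, 1985, pp. 177–206.

[3] D. BAUSO AND R. PESENTI, *Team theory and person-by-person optimization with binary decisions*, SIAM J. Control Optim., 50 (2012), pp. 3011–3028.

[4] R. CAPRIO, A. CORENFLOS, AND S. POWER, *Wasserstein contraction of coordinate ascent variational inference*, arXiv:2605.30253, 2026.

[5] P. CAPUTO, P. DAI PRA, AND G. POSTA, *Convex entropy decay via the Bochner–Bakry–Emery approach*, Ann. Inst. Henri Poincaré Probab. Stat., 45 (2009), pp. 734–753.

[6] R. COMINETTI, E. MELO, AND S. SORIN, *A payoff-based learning procedure and its application to traffic games*, Games Econom. Behav., 70 (2010), pp. 71–83.

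[7] P. R. DE WAAL AND J. H. VAN SCHUPPEN, *A class of team problems with discrete action spaces: Optimality conditions based on multimodularity*, SIAM J. Control Optim., 38 (2000), pp. 875–892.

[8] M. ERBAR, M. FATHI, AND A. SCHLICHTING, *Entropic curvature and convergence to equilibrium for mean-field dynamics on discrete spaces*, arXiv:1908.03397, 2019.

[9] B. HAJEK, *Extremal splittings of point processes*, Math. Oper. Res., 10 (1985), pp. 543–556.

[10] J. HÅSTAD, *Some optimal inapproximability results*, J. ACM, 48 (2001), pp. 798–859.

[11] J. KRAINAK, J. SPEYER, AND S. MARCUS, *Static team problems—Part I: Sufficient conditions and the exponential cost criterion*, IEEE Trans. Automat. Control, AC-27 (1982), pp. 839–848.

[12] D. LACKER, S. MUKHERJEE, AND L. C. YEUNG, *Mean field approximations via log-concavity*, arXiv:2206.01260, 2022.

[13] D. MCFADDEN, *Conditional logit analysis of qualitative choice behavior*, in Frontiers in Econometrics, Academic Press, New York, 1974, pp. 105–142.

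[14] A. MIELKE, M. A. PELETIER, AND D. R. M. RENGER, *On the relation between gradient flows and the large-deviation principle, with applications to Markov chains and diffusion*, Potential Anal., 41 (2014), pp. 1293–1327.

[15] K. MUROTA, *Note on multimodularity and L-convexity*, Math. Oper. Res., 30 (2005), pp. 658–661.

[16] F. OTTO AND C. VILLANI, *Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality*, J. Funct. Anal., 173 (2000), pp. 361–400.

[17] C. H. PAPADIMITRIOU AND J. TSITSIKLIS, *Intractable problems in control theory*, SIAM J. Control Optim., 24 (1986), pp. 639–654.

[18] R. RADNER, *Team decision problems*, Ann. Math. Statist., 33 (1962), pp. 857–881.

[19] T. WANG, *Sharp spectral thresholds for logit fixed points*, arXiv:2605.15651, 2026.
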